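# A Short Proof of Consistency for Bayesian Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Fellows, Hartikainen and Whiteson for Bayesian Bellman operators (BBO). Under the hypotheses that the original proof uses, posterior concentration follows from one inequality, the scalar strong law of large numbers and a finite cover. No uniform law, uniform separation estimate or moment bound is needed. A variant of the inequality handles the weaker hypotheses printed in the theorem, which allow the model density to vanish. In that generality a condition on the prior is unavoidable, and we determine it exactly. Consistency of the randomised prior approximation follows from the same lemma.

## 1 Introduction

A model-free Bayesian reinforcement learning (RL) agent that bootstraps fits a regression model to targets computed from its own $Q$-function approximator. Fellows, Hartikainen and Whiteson [5] observed that the resulting posterior describes uncertainty about a Bellman operator. Their main theorem says that this posterior collapses onto the model closest to the truth in Kullback–Leibler (KL) divergence, so that the Bayesian and frequentist objectives agree in the limit.

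Proofs of such theorems usually control the log-likelihood over the whole parameter space, or bound the numerator and denominator of Bayes' rule by two different probabilistic arguments. Here neither is necessary. The Lipschitz hypothesis bounds the posterior density near a wrong parameter by a likelihood ratio between *two fixed points*, times a factor that we can make negligible. The ordinary strong law sends this bound to zero, and compactness finishes the proof.

## 2 Bayesian Reinforcement Learning

### 2.1 Preliminaries

Fix a Markov decision process with bounded rewards and discount $\gamma$, a policy $\pi$ and an approximator $\hat Q_\omega$. A transition $(s,a,s',a')$ gives the target $b=r(s',a,s)+\gamma\hat Q_\omega(s',a')$. The observations are $x_i=(b_i,s_i,a_i)$. We write $\mathbb E$ for expectation over $x=(b,s,a)$ when $s$ has distribution $\rho$ and actions follow $\pi$.

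A model is a family of conditional densities $p_\phi(x)=p(b\mid s,a,\phi)$ with means $\hat B_\phi(s,a)$, indexed by a metric space $(\Phi,d)$. It need not contain the true distribution. We exclude the trivial case where $\Phi$ is a single point, and write $U(\phi,r)$ for an open ball. Given a prior $\Pi$, put

$$
L_N(\phi)=\prod_{i=1}^N p_\phi(x_i),\qquad Z_N=\int_\Phi L_N\,d\Pi,\qquad f_N=\frac{L_N}{Z_N},\qquad \ell(\phi)=\mathbb E\log p_\phi .
$$

The posterior is $d\Pi_N=f_N\,d\Pi$. As in [5], a KL minimiser means a maximiser of $\ell$.

### 2.2 Theoretical Issues with the Existing Proof

The proof in [5] invokes a uniform strong law [1], exchanges limits with suprema and infima, and then separates a neighbourhood of the KL minimiser from a set of distant parameters. It also uses two properties that its printed assumptions do not imply. Its Lemma 1 takes $\log p_\phi$ to be Lipschitz, whereas only $p_\phi$ is assumed to be. Its Lemma 3 divides by the measure of a small open set near the minimiser. We therefore ask:

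1. Granting these two properties, how much of the machinery is needed?
2. What is true under the assumptions as printed?

**Contribution:** For Question 1, inequality (2) below replaces all three steps. For Question 2, inequality (3) proves the theorem when the prior mass of small balls around the minimiser decays at most polynomially. Proposition 1 shows that the printed statement fails for every other prior.

## 3 Bayesian Bellman Operators

*All proofs are in Appendix A.*

The Bayesian Bellman operator and the mean squared Bayesian Bellman error are

$$
\mathcal B^\star_{\omega,N}=\int_\Phi\hat B_\phi\,d\Pi_N(\phi),\qquad
\mathrm{MSBBE}_N(\omega)=\lVert\hat Q_\omega-\mathcal B^\star_{\omega,N}\rVert^2_{\rho,\pi},
$$

where the norm is the $L^2$ norm under $\rho(s)\pi(a\mid s)$.

### 3.1 Consistency of the Posterior

The following three assumptions are those of [5].

**Assumption 1 (Sampling).** The states are i.i.d. with law $\rho$, or form an ergodic Markov chain with stationary law $\rho$ on a countably generated state space.

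**Assumption 2 (Regularity).** The spaces of parameters $\phi$ and $\omega$ are compact, and $\hat Q_\omega$ is bounded. The model has finite variance and a bounded density. Both $p_\phi$ and $\hat B_\phi$ are Lipschitz in $\phi$. The prior has density proportional to $e^{-R}$, with $R$ bounded and Lipschitz.

**Assumption 3 (Uniqueness).** The function $\ell$ has exactly one maximiser, $\phi^\star=\phi^\star_\omega$.

Write $p_\star=p_{\phi^\star}$. Bounds and Lipschitz constants are uniform over the possible observations, and $K>0$ denotes a common Lipschitz constant. Our two questions correspond to two alternative conditions.

**Condition A (Setting of the Original Proof).** The function $\log p_\phi$ is finite and Lipschitz in $\phi$, and every ball around $\phi^\star$ has positive prior mass.

**Condition B (Polynomial Prior Mass).** There are $c,k>0$ with $\Pi(U(\phi^\star,r))\ge cr^k$ for all $r\in(0,1]$, and almost surely $p_\star(x_i)>0$ for all $i$.

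The last clause of Condition B is automatic for i.i.d. states, and for chains whose initial law is absolutely continuous with respect to $\rho$. It only prevents a chain started in a $\rho$-null set from ruling out $\phi^\star$ with one observation.

For a prior density with respect to Lebesgue measure on $\Phi\subset\mathbb R^n$, the mass bound holds with $k=n$ if $\phi^\star$ is an interior point. It also holds if $\Phi$ is convex, as one sees by shrinking $\Phi$ towards $\phi^\star$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, with either Condition A or Condition B. Then, almost surely as $N\to\infty$:*

*i) $\Pi_N$ converges weakly to the point mass at $\phi^\star$;*

*ii) $\mathcal B^\star_{\omega,N}\to\hat B_{\phi^\star}$, uniformly in $(s,a)$;*

*iii) $\mathrm{MSBBE}_N(\omega)\to\lVert\hat Q_\omega-\hat B_{\phi^\star}\rVert^2_{\rho,\pi}$.*

The idea is clearest under Condition A. Moving a parameter by $r$ changes the likelihood by a factor of at most $e^{NKr}$. We pay this factor once near a wrong parameter $\phi$, and once near $\phi^\star$ to bound $Z_N$ from below. The ratio $L_N(\phi)/L_N(\phi^\star)$ decays at an exponential rate that does not depend on $r$, so for small $r$ it absorbs both factors.

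### 3.2 Gaussian and Compactly Supported Models

In Gaussian BBO, $\log p_\phi=-(b-\hat B_\phi)^2/2\sigma^2+\text{const}$. This is Lipschitz when targets and means are bounded, so Condition A applies whenever $\phi^\star$ is in the support of the prior.

Condition B covers models that the original proof cannot reach. Take $p_\phi=(1-|b-\phi|)_+$ with a uniform prior on $[-1,1]$, and draw the targets independently from $p_0$. Then $\ell(0)=-1/2$ and $\ell(\phi)=-\infty$ for all $\phi\ne0$. The log-density is integrable at only one parameter, and every KL neighbourhood of that parameter has prior mass zero. Theorem 1 still applies.

### 3.3 Necessity of Prior Mass

Assumptions 1–3 alone do not imply consistency, and the mass bound in Condition B cannot be weakened.

**Proposition 1.** *Let $\Phi$ and $\Pi$ be as in Assumption 2, and suppose that $\phi^\star\in\Phi$ violates the mass bound of Condition B for all $c,k>0$. Then there are a decision process with i.i.d. states and a model satisfying Assumptions 1–3, with maximiser $\phi^\star$, for which conclusion i) fails almost surely.*

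An example is the uniform prior on the closure of $\{(u,v):0<u\le1,\ 0\le v\le e^{-1/u}\}$, with $\phi^\star=(0,0)$. This prior even has full support. Proposition 1 plays no part in the proof of Theorem 1.

## 4 Approximate BBO

Randomised priors [11] replace a posterior sample by a perturbed mode

$$
\psi_N(\epsilon)\in\operatorname*{arg\,min}_{\phi\in\Phi}\ \{R(\phi-\epsilon)-\log L_N(\phi)\}.
$$

As in the consistency proof of [5], $\omega$ is fixed, the selection is measurable, and $R(\cdot-\epsilon)$ is bounded on $\Phi$. Let $q_N$ be the law of $\psi_N(\epsilon)$ when $\epsilon$ is drawn from a noise distribution or uniformly from a fixed finite ensemble.

**Corollary 1.1.** *Under the hypotheses of Theorem 1, conclusions i)–iii) also hold with $q_N$ in place of $\Pi_N$.*

The corresponding corollary in [5] assumes that $\Phi\subset\mathbb R^n$ is convex, so the mass bound is automatic there.

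## 5 Related Work

Concentration of a misspecified posterior on KL minimisers goes back to Berk [3]; see also [4] and, for a recent treatment under similar conditions, [6]. Under Condition A, conclusion i) belongs to this classical theory, and our contribution is the shorter argument. Excluding wrong parameters one ball at a time, by a local envelope and a finite cover, is Wald's method for maximum likelihood [15]. Strasser [14] showed that conditions for maximum likelihood consistency also give Bayesian consistency for many priors. Restricting the denominator to a neighbourhood of the optimum is standard since Schwartz [12].

The shortest earlier proofs we know take one of two routes. The first is global. Ghosh and Ramamoorthi [7, Section 1.3.4], like [5], use a uniform strong law. Miller [10, Theorems 2 and 3] starts from equicontinuity and convergence at all parameters simultaneously, derives a separation that is uniform outside each neighbourhood, and applies a Schwartz-type argument. Inequality (2) needs convergence at only two parameters, and never uses continuity of $\ell$ or a uniform gap.

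The second route is local, and is closest to ours. Sriram and Ramamoorthi [13, Theorem 2.1] also end with a finite cover. To treat each neighbourhood they use fractional moments of likelihood ratios, an induction relying on independence, the Borel–Cantelli lemma and Schwartz's lemma for the denominator. Their hypotheses differ from ours. In the Lipschitz setting, one pathwise inequality does the work of all four steps and applies unchanged to Markov data.

Both routes need positive prior mass on KL neighbourhoods, so neither covers the second model of Section 3.2. That a subexponential lower bound on the normalised marginal likelihood can replace this requirement goes back to Barron [2], and Kleijn and Zhao [8] give other alternatives. We have not seen elsewhere the choice of radius in (3) or the converse in Proposition 1.

## 6 Conclusion

Consistency of BBO rests on one fact: the posterior density tends to zero uniformly away from the KL minimiser. A likelihood comparison at two points proves this fact, and both the exact and the approximate consistency results follow from it. Shrinking one of the two balls with the data extends the proof to vanishing densities under the weakest possible condition on the prior.

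## A Proofs

### A.1 Assumptions and Preliminaries for Theorem 1

Assumption 1 enters only through the scalar strong law, which [5] also draws from it. For each fixed real function $h$ with $\mathbb E|h|<\infty$,

$$
\frac1N\sum_{i=1}^N h(x_i)\to\mathbb E h\quad\text{almost surely.}\tag{1}
$$

For i.i.d. data this is Kolmogorov's law. For an ergodic (aperiodic, positive Harris recurrent) chain it holds from any initial law, by [9, Theorem 17.1.7] applied to the chain of transitions $(s_i,a_i,s_i',a_i')$.

Since the density is bounded, $\ell$ takes values in $[-\infty,\infty)$. Since $\ell(\phi^\star)$ strictly exceeds another value of $\ell$, it is finite. Thus $\log p_\star$ is integrable, and in particular $p_\star>0$ almost everywhere under the stationary law.

### A.2 Proof of Theorem 1

**Lemma 1 (Vanishing Posterior Density).** *Under the hypotheses of Theorem 1, almost surely, $f_N\to0$ uniformly on $\Phi\setminus U(\phi^\star,\alpha)$ for every $\alpha>0$.*

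*Proof.* These sets are compact, and we need only consider $\alpha=1,\frac12,\frac13,\dots$. It therefore suffices to find, for each $\phi\ne\phi^\star$, a nonrandom ball around $\phi$ on which $f_N\to0$ uniformly, almost surely.

*Under Condition A.* Let $\Delta=\ell(\phi^\star)-\ell(\phi)$, so that $0<\Delta\le Kd(\phi,\phi^\star)$, and let $r=\Delta/(3K)$. We have $L_N\le e^{NKr}L_N(\phi)$ on $U(\phi,r)$ and $L_N\ge e^{-NKr}L_N(\phi^\star)$ on $U(\phi^\star,r)$. Integrating the second bound gives a positive lower bound for $Z_N$. Hence, by (1),

$$
\sup_{U(\phi,r)}f_N\ \le\ \frac{e^{2NKr}}{\Pi(U(\phi^\star,r))}\cdot\frac{L_N(\phi)}{L_N(\phi^\star)}\ =\ e^{-N\Delta/3+o(N)}\ \to\ 0.\tag{2}
$$

*Under Condition B.* The density is bounded, so monotone convergence gives $\mathbb E\log(p_\phi+\delta)\downarrow\ell(\phi)<\ell(\phi^\star)$ as $\delta\downarrow0$. We can thus fix $\delta\in(0,1)$ for which the integrable function

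$$
h=\log\frac{p_\phi+\delta}{(1-\delta)p_\star}
$$

has $\mathbb Eh<0$. Let $r_N=\min\{1,\ (\delta/K)\min_{i\le N}p_\star(x_i)\}$. By (1), the averages of $\log p_\star(x_i)$ have a finite limit. So $\log p_\star(x_N)=o(N)$, and therefore $\log r_N=o(N)$.

For all $i\le N$, the Lipschitz property gives $p_\psi(x_i)\le p_\phi(x_i)+\delta$ when $\psi\in U(\phi,\delta/K)$, and $p_\psi(x_i)\ge(1-\delta)p_\star(x_i)$ when $\psi\in U(\phi^\star,r_N)$. Bounding $Z_N$ from below on the second ball, as before,

$$
\sup_{U(\phi,\delta/K)}f_N\ \le\ \frac{1}{c\,r_N^k}\exp\sum_{i=1}^Nh(x_i)\ =\ e^{N\mathbb Eh+o(N)}\ \to\ 0.\tag{3}
$$

∎

*Proof of Theorem 1.* Work on the event of Lemma 1. For every $\alpha>0$,

$$
D_N:=\int_\Phi d(\phi,\phi^\star)\,d\Pi_N(\phi)\ \le\ \alpha+\operatorname{diam}(\Phi)\sup_{\Phi\setminus U(\phi^\star,\alpha)}f_N,
$$

where an empty supremum is zero. Hence $D_N\to0$.

**Claim i).** Let $g$ be bounded and continuous, and let $\eta>0$. For some constant $C$ we have $|g-g(\phi^\star)|\le\eta+C\,d(\cdot,\phi^\star)$ on $\Phi$. So $|\int g\,d\Pi_N-g(\phi^\star)|\le\eta+CD_N$, and $\eta$ is arbitrary.

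**Claim ii).** Since $\hat B_\phi$ is Lipschitz, $\sup_{s,a}|\mathcal B^\star_{\omega,N}-\hat B_{\phi^\star}|\le KD_N$.

**Claim iii).** By Claim ii) and the triangle inequality, $\lVert\hat Q_\omega-\mathcal B^\star_{\omega,N}\rVert_{\rho,\pi}$ lies within $KD_N$ of $\lVert\hat Q_\omega-\hat B_{\phi^\star}\rVert_{\rho,\pi}$. Take the limit and square. ∎

*Proof of Corollary 1.1.* Let $C_\epsilon$ be the oscillation of $R(\cdot-\epsilon)$ on $\Phi$. By the definition of $\psi_N(\epsilon)$, we have $L_N(\psi_N(\epsilon))\ge e^{-C_\epsilon}L_N(\phi)$ for all $\phi$. Integrating over the prior gives $f_N(\psi_N(\epsilon))\ge e^{-C_\epsilon}$. On the event of Lemma 1, this forces $\psi_N(\epsilon)\to\phi^\star$ for every $\epsilon$. By bounded convergence, $\int d(\phi,\phi^\star)\,dq_N\to0$, which is all that Claims i)–iii) used. ∎

### A.3 Proof of Proposition 1

Write $t=d(\phi,\phi^\star)$. Since the mass bound fails, for each $k$ there are arbitrarily small $r$ with $\Pi(t<r)\le r^k$. In particular $\Pi(\{\phi^\star\})=0$, so we can fix $\alpha\in(0,1/e)$ with $\Pi(t\ge2\alpha)>0$. For $j\ge1$, choose $r_j=e^{-\tau_j}<\alpha$ with

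$$
\Pi(t<r_j)\le e^{-4^j\tau_j}.
$$

Put $w_j=2^{-j}/\tau_j$ and $w_0=1-\sum_{j\ge1}w_j$. The latter is positive because each $\tau_j>1$.

**The process.** There is one action, and $\hat Q_\omega=0$. Each state is a pair $(j,u)$ drawn afresh, where $j$ has law $(w_j)_{j\ge0}$ and $u$ is independent and uniform on $[0,1]$. The reward is the $u$-coordinate of the next state, so $b$ is uniform on $[0,1]$.

**The model.** In a state with index $j$, let the density of $b$ equal $h_j(\phi)$ on $[0,1]$ and $1-h_j(\phi)$ on $(1,2]$, where

$$
h_0=1,\qquad h_j=(r_j-t)_++r_j\min\{(t-\alpha)_+,\alpha\}\quad(j\ge1).
$$

The densities and their means $\frac32-h_j$ are uniformly bounded and Lipschitz. For $j\ge1$, the function $h_j$ attains its maximum $r_j$ only at $\phi^\star$, and $\ell(\phi^\star)=-\sum_{j\ge1}w_j\tau_j=-1$. Thus Assumptions 1–3 hold.

**Inconsistency.** The ratio $L_N(\phi)/L_N(\phi^\star)$ is at most $1$ everywhere and at least $\alpha^N$ where $t\ge2\alpha$. Once index $j$ has been observed, it is zero where $r_j\le t\le\alpha$.

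Let $N_j=\lceil j2^j\tau_j\rceil$. Index $j$ is absent from the first $N_j$ states with probability at most $e^{-w_jN_j}\le e^{-j}$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$
\Pi_{N_j}(t<\alpha)\ \le\ \frac{e^{-4^j\tau_j}}{\alpha^{N_j}\,\Pi(t\ge2\alpha)}.
$$

The right side tends to zero because $N_j=o(4^j\tau_j)$. Hence the posterior does not converge weakly to the point mass at $\phi^\star$. ∎
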